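# Personalized Ranking Under Semi-Random Adversaries: An Efficient Algorithm and a Low-Degree Barrier at $n^{1/4}$ Comparisons per User

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a single Bradley-Terry-Luce (BTL) ranking, a semi-random adversary who raises sampling probabilities is known to cost at most logarithmic factors. This paper studies personalized ranking, with $n$ users, $n$ items, and a bounded score matrix of constant rank. Comparisons are sampled independently, with adversarial probabilities above a floor that guarantees each user $d$ comparisons in expectation. Exhaustive search is consistent once $d\gg\log n$. We first construct a rank-one instance on which, for $d\le n^{1/4-\delta}$, no polynomial estimator of degree $n^{\delta/6}$ is asymptotically better than the zero estimate. Without the adversary, constant degree suffices on this instance whenever $d$ grows polynomially. Next, we give a polynomial-time reweighting algorithm that is consistent against every such adversary once $d\gg n^{1/4}\log^2 n$. For well-conditioned score matrices and $d\ge n^{1/4+\delta}$, a refinement attains the optimal $\ell^\infty$-error $O(\sqrt{\log n/d})$. The lower bound is unconditional, but it concerns low-degree estimators rather than all efficient algorithms.**

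## I. Introduction

The *Bradley-Terry-Luce* (BTL) model [1] explains pairwise comparisons through latent scores. In practice, the pairs to be compared are seldom chosen uniformly. Makur and Singh [2] model this with a *semi-random adversary*, who may raise the sampling probability of each pair from a floor $p$ to any larger value. They reweight the observed graph and recover the $\ell^\infty$-error of uniform sampling when $np\gtrsim\sqrt n$. They ask whether this requirement can be lowered, and whether lower bounds can be proved in semi-random models.

Behind these questions is a more basic one: can additional, honestly answered comparisons make ranking substantially harder? For a single ranking, the answer is now known to be no [3], [5]. However, preference data usually come from many users with different tastes. The standard model then gives each user a BTL score vector and assumes that these vectors form a low-rank matrix [6]–[9]. Under uniform sampling, efficient algorithms need only polylogarithmically many comparisons per user. Under semi-random sampling, applying [5] to each user separately requires more than $n$.

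We show that in this model the adversary creates a polynomial barrier for low-degree estimation, and we match that barrier with an efficient algorithm. Suppose that there are $n$ users and $n$ items, that the scores are bounded, and that the rank is constant. Let $d$ be the expected number of comparisons per user guaranteed by the floor, and fix $\delta>0$.

1. *The information is present.* Exhaustive search has mean squared error $O(\log n/d)$ against every semi-random adversary (Proposition 1).
2. *Below $n^{1/4}$, the adversary can hide it from low-degree estimators.* On a rank-one instance with $d\le n^{1/4-\delta}$, every estimator of degree $n^{\delta/6}$ has asymptotically trivial error (Theorem 1). On the same instance under uniform sampling, constant degree suffices for $d\ge n^\delta$ (Proposition 2).
3. *Above $n^{1/4}$, no semi-random adversary can hide it.* A polynomial-time weighted estimator is consistent for $d\gg n^{1/4}\log^2n$ (Theorem 3). For well-conditioned matrices and $d\ge n^{1/4+\delta}$, all $n^2$ scores can be estimated in polynomial time to within $O(\sqrt{\log n/d})$ (Theorem 4).

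The exponent has a simple interpretation. The adversary adds almost $n^{3/2}$ comparisons between tied items, arranged as a planted parity instance that looks random. A spectral method detects $nd$ informative comparisons among $n^{3/2}$ coin tosses only when $nd\gtrsim\sqrt{n\cdot n^{3/2}}$. Our weights reduce every adversary to roughly this situation.

### A. Related Work

For one BTL ranking, [3] analyzes a reweighted maximum likelihood estimator (MLE), and [2], [4] analyze weighted and unweighted rank centrality. Yang and Ma [5] prove that both unweighted methods have $\ell^\infty$-error $O(\log^{3/2}n/\sqrt\lambda)$ for bounded scores on any design with algebraic connectivity $\lambda\gtrsim\log n$.

Personalized ranking has been studied through clustering [6] and nuclear norm regularization [7], [8], [10], and [9] gives entry-wise guarantees. Some of these works allow non-uniform sampling under regularity conditions. To our knowledge, none covers arbitrary user-dependent probabilities above a floor. In noiseless matrix completion of constant rank, reweighting handles a semi-random adversary with polylogarithmically many samples per row [11], [12]. A matrix entry has two indices, whereas a personalized comparison has three, and the third index produces the barrier found here. Semi-random adversaries are known to move statistical [13] and conjectured computational [14] thresholds in community detection.

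Our proofs use several earlier ideas. The link between tensor prediction and refutation of parity constraints is due to Barak and Moitra [15]. Lemma 1 is a Rademacher-complexity form of the semi-random refutation theorem of [16], with a diagonal normalization in the spirit of [17]. The weight program resembles least-squares density ratio estimation [18], and its covering argument follows [19]. Max-norm constrained likelihoods appear in [20]. The lower bound uses the framework of Schramm and Wein [21] and a dual certificate of the kind introduced by Sohn and Wein [22]. Proposition 2 uses self-avoiding paths as in [23].

### B. Notation

For a matrix $X$, we write $\|X\|_2$ for the operator norm, $\|X\|_\infty$ for the largest absolute entry, and $\sigma_r(X)$ for the $r$-th singular value. For $X\in\mathbb R^{n\times n}$, let $\|X\|_{\rm av}=\|X\|_F/n$. The centering matrix is $P=I-\mathbf 1\mathbf 1^{\rm T}/n$, and $\phi(x)=1/(1+e^{-x})$. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters $r,b,\kappa,\delta$. Throughout, $n$ is sufficiently large, and "high probability" means probability $1-O(n^{-5})$.

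## II. Problem Formulation

User $u\in[n]$ gives item $i\in[n]$ the score $\Theta_{ui}$. The score matrix belongs to
$$\mathcal M(r,b)\triangleq\{\Theta:\ \operatorname{rank}\Theta\le r,\ \|\Theta\|_\infty\le b,\ \Theta\mathbf 1=0\}.$$
For entry-wise bounds, we use the well-conditioned subclass $\mathcal M(r,b,\kappa)$, in which also $\sigma_r(\Theta)\ge\kappa n$.

A comparison is indexed by a triple in $T=\{(u,i,j):i<j\}$. We call $u,i,j$ its *vertices*, regarding users and items as distinct. For a matrix $X$ and $t=(u,i,j)$, put $X_t=X_{ui}-X_{uj}$.

As in [2], the adversary chooses probabilities $q_t\in[p,1]$, and it may do so knowing $\Theta$. Each triple $t$ is then observed independently with probability $q_t$. An observed triple yields one independent outcome
$$Y_t\sim\operatorname{Bernoulli}(\phi(\Theta_t)),$$
where $Y_t=1$ means that $u$ prefers $i$ to $j$. The estimator knows $p$ and the fixed parameters, but not the $q_t$. The guaranteed sample sizes per user and in total are
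$$d\triangleq p\binom n2,\qquad N\triangleq nd=p|T|.$$
We assume $d\ge1$. Uniform sampling is the case $q_t\equiv p$. The negative log-likelihood of one outcome is $\ell(y,x)=\log(1+e^x)-yx$.

## III. Limits of Estimation Under a Semi-Random Adversary

In this section, we separate the statistical effect of the adversary from its effect on low-degree estimators. All proofs are given in Section V.

**Proposition 1** (Error Bounds for Exhaustive Search)**.** *There is an exponential-time estimator such that, for every $\Theta\in\mathcal M(r,b)$ and every semi-random adversary, with high probability*
$$\|\hat\Theta-\Theta\|_{\rm av}\le C\sqrt{\frac{\log n}{d}}.$$
*If $\Theta\in\mathcal M(r,b,\kappa)$ and $d\ge n^\delta$, the same bound can be attained in $\|\cdot\|_\infty$.*

We now define the hard instance. It has two categories of items, two groups of users with opposite tastes, and a third group that is indifferent.

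**Definition 1** (Parity Adversary)**.** *Draw independent labels: $\chi_i$ is a uniform sign, and $s_u$ equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Set*
$$\Theta=\tfrac12\,s\chi^{\rm T}P,\qquad a_u=2s_u^2-1,\qquad q=\min\{1,pn^{1/4}\}.$$
*For $t=(u,i,j)$, the adversary takes $q_t=q$ if $a_u\chi_i\chi_j=1$, and $q_t=p$ otherwise.*

With high probability, $\Theta\in\mathcal M(1,1,1/3)$. The adversary asks opinionated users extra questions within a category, and asks indifferent users extra questions across categories. Every oversampled triple therefore has $\Theta_t=0$.

Encode the data by $O_t=0$ if $t$ is unobserved and $O_t=2Y_t-1$ otherwise. An estimator has *degree* at most $D$ if each of its entries is a sum of functions that each depend on at most $D$ of the variables $O_t$. Such an estimator may use the sampling pattern as well as the outcomes, and it may be tailored to Definition 1.

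**Theorem 1** (Low-Degree Lower Bound)**.** *There are absolute constants $c,C>0$ such that the following holds under Definition 1. If $D\ge1$ and $D^5d\le cn^{1/4}$, then every estimator of degree at most $D$ satisfies*
$$\mathbb E\|\hat\Theta-\Theta\|_{\rm av}^2\ge\Big(1-\frac{Cd}{n^{1/4}}\Big)\,\mathbb E\|\Theta\|_{\rm av}^2,$$
*where $\mathbb E\|\Theta\|_{\rm av}^2=(1-1/n)/8$.*

In particular, for $d\le n^{1/4-\delta}$, degree $n^{\delta/6}$ gives no asymptotic improvement over $\hat\Theta=0$. Bounds of this type are standard evidence of computational hardness [21], although they do not prove it for all polynomial-time algorithms. The next proposition shows that the adversary causes the failure, and that the exponent is sharp for this instance.

**Proposition 2** (Sharpness)**.** *Let $\Theta$ be drawn as in Definition 1. In each of the following cases, an estimator of degree $O(1+1/\delta)$ has $\mathbb E\|\hat\Theta-\Theta\|_{\rm av}^2\to0$:*

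*(a) sampling is uniform and $d\ge n^\delta$;*

*(b) sampling follows the parity adversary and $d\ge n^{1/4+\delta}$.*

## IV. Weighted Estimation in Polynomial Time

In this section, we show that no adversary can force a larger exponent. We seek weights for which $\sum_tw_t\Delta_t^2$ is large whenever the error matrix $\Delta$ is large. For one user, this is the spectral gap condition optimized in [2], [3]. For many users, it is a condition on a tensor of order three. Known certificates for such conditions need about $n^{3/2}$ random triples [15], that is, $d\approx\sqrt n$.

We therefore certify the condition only on the part of $T$ that appears heavily sampled. On the remainder, we keep every triple of a held-out sample and rely on its randomness.

A *sign tensor* has the form $(x_uy_iz_j)$ with $x,y,z\in\{\pm1\}^n$. Let $\mathcal C$ be the convex hull of the sign tensors. We use its degree-four sum-of-squares relaxation $\mathcal K$, defined as follows. Take $3n$ symbols $\mathsf x_u,\mathsf y_i,\mathsf z_j$. Consider unit vectors $v_A$, indexed by the sets $A$ of at most two symbols, such that $\langle v_A,v_{A'}\rangle$ depends only on the symmetric difference $A\triangle A'$. Then $\mathcal K$ consists of all tensors
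$$f_{uij}=\langle v_{\{\mathsf x_u\}},v_{\{\mathsf y_i,\mathsf z_j\}}\rangle.$$
The set $\mathcal K$ is convex and compact, contains $\mathcal C$, and has a semidefinite description of polynomial size.

Fix $B\subseteq T$; the main case is $B=T$. Let $S$ be the set of observed triples in $B$. Let $\mathcal F\subseteq[0,1]^B$ consist of the restrictions of tensors in $\mathcal K$ that are non-negative on $B$. Given $\Lambda\in[1,n]$, the algorithm has three steps.

1. Split $S$ into $S_1$ and $S_2$ by independent fair coins, and compute
$$g\in\arg\min_{g\in\Lambda\mathcal F}\ \ p\sum_{t\in B}(1-g_t)_+^2+\sum_{t\in S_1}g_t^2.\tag{1}$$
2. Set $w_t=g_t$ for $t\in S_1$, and $w_t=\mathbb 1\{g_t>1/2\}$ for $t\in S_2$.
3. Return $\hat\Theta=\hat XP$, where
$$\hat X\in\arg\min_{X\in\mathcal X}\ \sum_{t\in S}w_t\,\ell(Y_t,X_t).\tag{2}$$

Here $\mathcal X$ is the max-norm ball of radius $R=b\sqrt r$. It consists of the matrices $(\langle x_u,y_i\rangle)$ formed from vectors of squared length at most $R$. Both programs are convex. The weights depend on which triples were observed, but not on their outcomes.

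### A. Error Bounds for the Weighted Estimator

The following theorem is the main step. It says that the weighted sample dominates a uniform sample of size $N$, while its total squared weight is only about $N+n^{3/2}$, however many comparisons the adversary adds.

**Theorem 2** (Reweighting)**.** *For every fixed $B\subseteq T$ and every semi-random adversary, with high probability*
$$\sum_{t\in S}w_t^2\le C\big(N+\Lambda^2n^{3/2}\log^4n\big),\tag{3}$$
*and every non-negative $f\in\mathcal C$ satisfies*
$$p\sum_{t\in B}f_t\le4\sum_{t\in S}w_tf_t+\frac N{2\Lambda}+C\sqrt{nN}.\tag{4}$$

**Theorem 3** (Semi-Random Adversary Mean Squared Error Bound)**.** *Suppose $d\ge n^{1/4}\log^2n$, and take $B=T$ and $\Lambda^2=d/(n^{1/4}\log^2n)$. For every $\Theta\in\mathcal M(r,b)$ and every semi-random adversary, the algorithm runs in polynomial time and, with high probability,*
$$\|\hat\Theta-\Theta\|_{\rm av}^2\le C\sqrt{\frac{n^{1/4}\log^2n}{d}}.$$

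Using this estimate as a starting point, we recover the full statistical accuracy.

**Theorem 4** (Semi-Random Adversary $\ell^\infty$-Error Bound)**.** *Suppose $d\ge n^{1/4+\delta}$. There is a polynomial-time estimator such that, for every $\Theta\in\mathcal M(r,b,\kappa)$ and every semi-random adversary, with high probability*
$$\|\hat\Theta-\Theta\|_\infty\le C\sqrt{\frac{\log n}d}.$$

Consequently, the top-$K$ set is recovered simultaneously for all users whose $K$-th score gap exceeds twice this bound.

The rate is optimal already on $\mathcal M(1,1,1/3)$ under uniform sampling. To see this, start from $\frac12\mathbf 1\chi^{\rm T}P$ with $\chi$ as balanced as possible, and multiply any one row by $1-c\sqrt{\log n/d}$. The resulting $n$ hypotheses are $\Omega(c\sqrt{\log n/d})$ apart and have pairwise Kullback-Leibler divergence $O(c^2\log n)$, so Fano's inequality applies for small $c$.

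Three questions remain open: the threshold for unequal numbers of users and items, the threshold against an adversary who adds triples after seeing the random sample, and hardness below $n^{1/4}$ by reduction from a standard assumption.

## V. Proofs

### A. Preliminaries

We use the scalar Hoeffding, Bernstein, and Chernoff inequalities and their matrix versions [25]. We describe exact solutions of convex programs. Accuracy $n^{-C}$ suffices, because the objectives are smooth and each feasibility problem below is satisfiable with constant-factor slack.

*Blocks.* A *block* is a set $B=\{(u,i,j)\in T:\{i,j\}\in G\}$, where $G$ is a graph on the items whose Laplacian satisfies $L_G\succeq cnP$. The set $T$ is a block. For every block and every matrix $X$,
$$p\sum_{t\in B}X_t^2=p\operatorname{tr}(XL_GX^{\rm T})\ge cpn\|XP\|_F^2\ge cN\|XP\|_{\rm av}^2.\tag{5}$$

For a constant $J$, color the item pairs independently and uniformly with $J$ colors. By matrix Chernoff, with high probability every color class satisfies $L_G\succeq nP/(2J)$. Conditional on the coloring, we obtain $J$ blocks with independent data.

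The observed set $S$ of a block contains a *hidden sample*, which includes each triple of the block independently with probability exactly $p$. It is obtained by retaining $t\in S$ with probability $p/q_t$, and it is used only in the analysis.

*A likelihood inequality.* Put $\xi_t=Y_t-\phi(\Theta_t)$. Our weights never depend on the outcomes in their own block. Thus, given $S$, the weights, and the earlier blocks, the $\xi_t$ are independent, centered, and bounded by one.

Suppose that $x,x^\circ\in\mathbb R^S$ have entries bounded by a constant, and that the weighted loss of $x$ is at most that of $x^\circ$. Since $\ell(y,\cdot)$ is strongly convex on bounded intervals,
$$c\sum_tw_t(x_t-x_t^\circ)^2\le\sum_tw_t\big(\xi_t+\phi(\Theta_t)-\phi(x^\circ_t)\big)(x_t-x_t^\circ).\tag{6}$$

### B. Proof of Theorem 1

The hypothesis gives $q=pn^{1/4}\le1/2$. Set
$$\zeta\triangleq qn^{3/2}=\frac{p^2n^2}q=pn^{7/4}\le\frac{4d}{n^{1/4}}.$$
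Fix a user $u_0$ and an item $i_0$, called the *targets*, and let $x^*=s_{u_0}\chi_{i_0}$. We will show that every function $F$ of degree at most $D$ satisfies
$$|\mathbb E[x^*F]|^2\le C\zeta\,\mathbb EF^2.\tag{7}$$

*Step 1: A spanning family.* Let $h_0=1$, $h_1(o)=|o|-(p+q)/2$, and $h_2(o)=o$. For $\alpha\in\{0,1,2\}^T$, let $|\alpha|$ be the size of its support, and put $h_\alpha=\prod_th_{\alpha_t}(O_t)$. The $h_\alpha$ with $|\alpha|\le D$ span the functions of degree at most $D$.

Given the labels, the $O_t$ are independent. The conditional means of $h_1(O_t)$ and $h_2(O_t)$ are
$$\mu_{t,1}=\frac{q-p}2\,a_u\chi_i\chi_j,\qquad\mu_{t,2}=\frac{p\tanh(1/2)}2\,s_u(\chi_i-\chi_j).\tag{8}$$
The second formula uses that $q_t=p$ whenever $\Theta_t\ne0$. Note that $|\mu_{t,1}|\le q$ and $|\mu_{t,2}|\le p$.

*Step 2: A dual family.* Let $\mathcal E_\beta$ be the event that every vertex of every triple in the support of $\beta$ has label $1$. Then $\mathbb P(\mathcal E_\beta)\ge16^{-|\beta|}$. On this event, those triples are sampled with probability $q$ and have fair outcomes. Define
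$$\psi_0=1,\quad\psi_1(o)=\frac{|o|-q}{q(1-q)},\quad\psi_2(o)=\frac oq,\qquad\Psi_\beta=\frac{\mathbb 1\{\mathcal E_\beta\}}{\mathbb P(\mathcal E_\beta)}\prod_t\psi_{\beta_t}(O_t).$$
For a triple sampled with probability $q$ and having a fair outcome, $\psi_0,\psi_1,\psi_2$ are orthogonal. Moreover, $\mathbb E[\psi_kh_l]=\mathbb 1\{k=l\}$ for $k\in\{1,2\}$ and $l\in\{0,1,2\}$.

Conditioning on the labels therefore shows that the $\Psi_\beta$ are mutually orthogonal, that $\mathbb E\Psi_\beta^2\le(32/q)^{|\beta|}$, and that
$$\mathbb E[\Psi_\beta h_\alpha]=\mathbb 1\{\beta\preceq\alpha\}\ \mathbb E\Big[\prod_{t:\,\alpha_t\ne0,\ \beta_t=0}\mu_{t,\alpha_t}\ \Big|\ \mathcal E_\beta\Big].\tag{9}$$
Here $\beta\preceq\alpha$ means that $\beta$ is obtained from $\alpha$ by setting some coordinates to zero.

Define recursively
$$\lambda_\alpha=\mathbb E[x^*h_\alpha]-\sum_{\beta\prec\alpha}\lambda_\beta\,\mathbb E[\Psi_\beta h_\alpha],\tag{10}$$
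and let $\Psi=\sum_{|\beta|\le D}\lambda_\beta\Psi_\beta$. By (9), $\mathbb E[\Psi h_\alpha]=\mathbb E[x^*h_\alpha]$ whenever $|\alpha|\le D$. By Cauchy-Schwarz, (7) will follow from $\mathbb E\Psi^2\le C\zeta$.

*Step 3: Size of the coefficients.* Suppose $\alpha$ has $k_1$ ones and $k_2$ twos, and let $k=k_1+k_2$. We have $\lambda_0=0$. For $k\ge1$, induction in (10) gives
$$|\lambda_\alpha|\le k^kq^{k_1}p^{k_2},$$
because $1+\sum_{j=1}^{k-1}\binom kjj^j\le1+\sum_{j=1}^{k-1}\binom kj(k-1)^j\le k^k$.

*Step 4: Most coefficients vanish.* A *leaf* of $\alpha$ is a non-target vertex that lies in exactly one triple of its support. Call a triple $t$ *loose* in either of the following cases:

- $\alpha_t=1$ and $t$ contains a leaf;
- $\alpha_t=2$, and either the user of $t$ is a leaf or both of its items are leaves.

By (8), averaging $\mu_{t,\alpha_t}$ over the labels of these leaves gives zero.

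We claim that $\lambda_\alpha=0$ if $\alpha$ has a loose triple $t$. The averaging shows that $\mathbb E[x^*h_\alpha]=0$. It also shows that (9) vanishes for $\beta\prec\alpha$ with $\beta_t=0$, since $\mathcal E_\beta$ does not involve these leaves. If instead $\beta_t\ne0$, then $t$ is loose in $\beta$, and $\lambda_\beta=0$ by induction. This proves the claim.

*Step 5: Counting.* Suppose $\alpha$ has no loose triple. Let each non-target vertex divide one unit equally among the triples of the support that contain it. A triple with $\alpha_t=1$ receives at most $3/2$, and one with $\alpha_t=2$ receives at most $2$. Hence there are at most $\frac32k_1+2k_2\le2k$ non-target vertices.

Choosing these vertices and then the triples, we find at most $4^kn^{3k_1/2+2k_2}(4k)^{3k}$ such $\alpha$. By orthogonality,
$$\mathbb E\Psi^2\le\sum_{k=1}^D\ \sum_{k_1+k_2=k}(Ck^5)^k\,(qn^{3/2})^{k_1}\Big(\frac{p^2n^2}q\Big)^{k_2}\le\sum_{k=1}^D(C'k^5\zeta)^k.$$
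If $C'D^5\zeta\le1/2$, the last sum is at most $C'\zeta\sum_kk^52^{1-k}=O(\zeta)$. This proves (7).

Finally, $\Theta_{ui}=\frac12(s_u\chi_i-\frac1n\sum_js_u\chi_j)$, so (7) also holds with $\Theta_{ui}$ in place of $x^*$. Expanding the square gives $\mathbb E(F-\Theta_{ui})^2\ge\mathbb E\Theta_{ui}^2-C\zeta$. Since $\mathbb E\Theta_{ui}^2=(1-1/n)/8$, averaging over $(u,i)$ completes the proof. ∎

### C. Proof of Proposition 2

We may assume $\delta\le1$. In case (a), put $q=p$. In both cases $p^2n^2/q\ge n^\delta$.

Fix $(u,i)$, and split the items into nearly equal halves $I\ni i$ and $I'$. With the convention $O_{ulj}=-O_{ujl}$, define
$$A_{vl}=\frac2{p\tanh(1/2)|I'|}\sum_{j\in I'}O_{vlj}\qquad(v\in[n],\ l\in I).$$
Given the labels, these variables are independent. Their means are $s_v(\chi_l-\bar\chi)$, where $\bar\chi$ is the average of $\chi$ over $I'$. Their second moments are at most $4+Cq/(p^2n)\le Cn^{1-\delta}$.

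Choose an integer $k\geq1$ with $(2k+1)\delta>1$. Consider the self-avoiding paths from $u$ to $i$ with $2k+1$ edges that alternate between users and $I$. Let $F$ be the average, over these paths, of the product of the $A_{vl}$ along the path. Each path has $k$ interior users and $k$ interior items. By the law of large numbers, the conditional mean of $F$ is $2^{-k}s_u\chi_i+o(1)$ in $L^2$.

Two distinct paths with $e\ge1$ common edges share at least $e$ interior vertices. Such pairs form a fraction $O(n^{-e})$ of all pairs and have conditional covariance $O(n^{(1-\delta)e})$. Identical pairs contribute $O(n^{-2k}n^{(1-\delta)(2k+1)})=o(1)$. Thus the conditional variance is $o(1)$, and $2^{k-1}F-\Theta_{ui}\to0$ in $L^2$, uniformly in $(u,i)$. ∎

### D. Proof of Theorem 2

We first bound the complexity of $\mathcal K$ on an arbitrary set of triples.

**Lemma 1.** *For every $A\subseteq[n]^3$ and independent uniform signs $\varepsilon_t$,*
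$$\mathbb E\sup_{f\in\mathcal K}\sum_{t\in A}\varepsilon_tf_t\le Cn^{3/4}\log n\,\sqrt{|A|}.$$

*Proof.* Let $n_u$ be the number of triples of $A$ with user $u$. Call $(u,i)$ *heavy* if more than $n_u/\sqrt n$ triples of $A$ have the form $(u,i,\cdot)$. There are at most $n^{3/2}$ heavy pairs.

On the triples with $(u,i)$ heavy, write $f_{uij}=\langle v_{\{\mathsf x_u,\mathsf y_i\}},v_{\{\mathsf z_j\}}\rangle$. Grothendieck's inequality replaces these unit vectors by signs at the cost of a factor $2$. There are at most $2^{n^{3/2}+n}$ choices of signs, so these triples contribute at most $Cn^{3/4}\sqrt{|A|}$. The same argument handles the remaining triples for which $(u,j)$ is heavy in the analogous sense.

Call all other triples *light*. Let $E_u$ be the $n\times n$ matrix with entry $\varepsilon_{uij}/\sqrt{n_u}$ at each light triple, and zero elsewhere. By Cauchy-Schwarz, the light triples contribute at most $\sqrt{|A|Z}$, where
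$$Z=\sum_u\Big\|\sum_{i,j}E_u(i,j)\,v_{\{\mathsf y_i,\mathsf z_j\}}\Big\|^2.$$
It remains to show that $\mathbb E\sup Z\le Cn^{3/2}\log^2n$.

The matrices $R_u=\mathbb E[E_uE_u^{\rm T}]$ and $R'_u=\mathbb E[E_u^{\rm T}E_u]$ are diagonal. They have trace at most $1$ and entries at most $n^{-1/2}$. Define the $n^2\times n^2$ diagonal matrices
$$\Gamma=\frac In+\sum_uR_u\otimes R_u,\qquad\Gamma'=\frac In+\sum_uR'_u\otimes R'_u.$$
Each has trace at most $2n$.

Expand the squares in $Z$. The terms with $(i,j)=(i',j')$ sum to at most $n$. In the other terms, use
$$\langle v_{\{\mathsf y_i,\mathsf z_j\}},v_{\{\mathsf y_{i'},\mathsf z_{j'}\}}\rangle=\langle v_{\{\mathsf y_i\}\triangle\{\mathsf y_{i'}\}},v_{\{\mathsf z_j\}\triangle\{\mathsf z_{j'}\}}\rangle.$$
Their sum is then a bilinear form in unit vectors indexed by $(i,i')$ and $(j,j')$. Its matrix $M$ is $\sum_uE_u\otimes E_u$ with the squared terms removed. Hence
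$$Z\le n+2n\,\|\Gamma^{-1/2}M\Gamma'^{-1/2}\|_2.$$

The decoupling inequality [26, Thm. 8.11] states that $\mathbb E\|\sum_{t\ne t'}\varepsilon_t\varepsilon_{t'}m_{tt'}\|\le4\mathbb E\|\sum_{t,t'}\varepsilon_t\varepsilon'_{t'}m_{tt'}\|$ for fixed matrices $m_{tt'}$ and an independent copy $\varepsilon'$ of $\varepsilon$. Thus the expected norm above is at most $4\mathbb E\|\sum_uG_u\|_2$, where
$$G_u=\Gamma^{-1/2}(E_u\otimes E'_u)\Gamma'^{-1/2}$$
and $E_u'$ is an independent copy of $E_u$.

For independent centered matrices of size $n^2\times n^2$, [27, Thm. I] gives
$$\mathbb E\Big\|\sum_uG_u\Big\|_2\le C\sqrt{\nu\log n}+C\log n\,\big(\mathbb E\max_u\|G_u\|_2^2\big)^{1/2},$$
where $\nu$ is the larger of $\|\sum_u\mathbb EG_uG_u^{\rm T}\|_2$ and $\|\sum_u\mathbb EG_u^{\rm T}G_u\|_2$. Since $\Gamma'^{-1}\preceq nI$,
$$\sum_u\mathbb EG_uG_u^{\rm T}\preceq n\,\Gamma^{-1/2}\Big(\sum_uR_u\otimes R_u\Big)\Gamma^{-1/2}\preceq nI.$$
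The other sum is bounded in the same way, so $\nu\le n$.

Next, $\|G_u\|_2\le n\|E_u\|_2\|E_u'\|_2$. The tail bound for matrix Rademacher series [25, Thm. 4.1.1] gives $\mathbb P(\|E_u\|_2\ge x)\le2n\,e^{-x^2\sqrt n/2}$. Therefore $\mathbb E\max_u\|E_u\|_2^2\le Cn^{-1/2}\log n$, and $\mathbb E\max_u\|G_u\|_2^2\le Cn\log^2n$. Altogether $\mathbb E\|\sum_uG_u\|_2\le C\sqrt n\log^2n$, as required. ∎

*A small net.* A set $A\subseteq B$ is *shattered with margin $\gamma$* if there are levels $l_t$ such that, for every sign pattern $\varepsilon$, some $f\in\mathcal F$ has $\varepsilon_t(f_t-l_t)\ge\gamma$ throughout $A$. In that case, the expectation in Lemma 1 is at least $\gamma|A|$. Hence $|A|\le C\gamma^{-2}n^{3/2}\log^2n$.

By [28], a subset of $[0,1]^m$ that shatters at most $k\ge1$ points with margin $\gamma/4$ has an $\ell^\infty$-net of radius $\gamma$ and size at most $\exp(Ck\log^2(2m/\gamma))$. We apply this with $\gamma=1/(8\Lambda)$. It follows that $\Lambda\mathcal F$ has a deterministic net of radius $1/8$ and size at most $e^H$, where
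$$H=C\Lambda^2n^{3/2}\log^4n.$$

*Proof of (3).* Comparing $g$ with $0\in\Lambda\mathcal F$ in (1) gives $\sum_{S_1}g_t^2\le N$.

For a net point $g'$, let $A(g')=\{t:g'_t>3/8\}$. Condition on $S$. If $|A(g')\cap S|=m$, then $|A(g')\cap S_1|\ge m/4$ except with probability $e^{-m/8}$. A union bound over the net points with $m\ge16H$ shows that, with high probability, all net points satisfy
$$|A(g')\cap S|\le4|A(g')\cap S_1|+16H.$$
Now put $A=\{t\in B:g_t>1/2\}$, and choose $g'$ within $1/8$ of $g$. Then $A\subseteq A(g')\subseteq\{t:g_t>1/4\}$, and the last set contains at most $16N$ points of $S_1$. Hence $|A\cap S_2|\le64N+16H$, which proves (3).

*Proof of (4).* Let $f\in\mathcal C$ be non-negative. First-order optimality in (1), in the direction $\Lambda f-g$, gives
$$p\sum_B(1-g_t)_+f_t-\sum_{S_1}g_tf_t\le\frac1\Lambda\Big(p\sum_B(1-g_t)_+g_t-\sum_{S_1}g_t^2\Big)\le\frac N{4\Lambda}.$$
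Outside $A$ we have $(1-g_t)_+\ge1/2$, and on $A$ we have $p\le2g_t$. Therefore
$$p\sum_{B\setminus A}f_t+p\sum_{A\cap S_1}f_t\le4\sum_{S_1}w_tf_t+\frac N{2\Lambda}.\tag{11}$$

It remains to treat $A\setminus S_1$. Condition on $S_1$, which determines $A$. Each $t\in B\setminus S_1$ then belongs to $S_2$ independently, with probability $q_t/(2-q_t)\ge p/2$. By thinning, $A\cap S_2$ contains a set $S'$ that includes each point of $A\setminus S_1$ independently with probability $p/2$.

Bernstein's inequality and a union bound over the at most $2^{3n}$ sign tensors give, with high probability,
$$\Big|\sum_{S'}f_t-\frac p2\sum_{A\setminus S_1}f_t\Big|\le C\sqrt{nN}$$
for all sign tensors, and hence for all $f\in\mathcal C$. For non-negative $f$, this yields
$$p\sum_{A\setminus S_1}f_t\le2\sum_{S_2}w_tf_t+C\sqrt{nN}.$$
Adding (11) proves (4). ∎

### E. Proof of Theorem 3

We prove the bound for any block $B$. A matrix of rank at most $r$ with entries bounded by $b$ has max-norm at most $b\sqrt r$ [24], so $\Theta\in\mathcal X$. By Grothendieck's inequality,
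$$\mathcal X\subseteq2R\operatorname{conv}\{xy^{\rm T}:x,y\in\{\pm1\}^n\}.$$

Let $\Delta=\hat X-\Theta$. Then $\Delta_t/(8R)$ is a convex combination of tensors $\frac12(x_uy_i-x_uy_j)$, so it lies in $\mathcal C$. Entry-wise products of sign tensors are sign tensors. Hence $f_t=(\Delta_t/8R)^2$ is a non-negative element of $\mathcal C$.

Apply (6) with $x^\circ_t=\Theta_t$. Hoeffding's inequality and a union bound over sign tensors give, with high probability,
$$c\sum_Sw_t\Delta_t^2\le\sum_Sw_t\xi_t\Delta_t\le C\Big(n\sum_Sw_t^2\Big)^{1/2}.$$
Combining this with (3), (4), and (5),
$$\|\Delta P\|_{\rm av}^2\le C\Big(\frac1{\sqrt d}+\frac{\Lambda n^{1/4}\log^2n}d+\frac1\Lambda\Big)\le\frac C\Lambda.$$
Since $\Delta P=\hat\Theta-\Theta$, the theorem follows. ∎

### F. Refinement of a Preliminary Estimate

In this subsection, $\Theta\in\mathcal M(r,b,\kappa)$ and $d\ge n^\delta$. Put $\eta=\sqrt{\log n/d}$ and $\rho=b+b/\kappa$. Call a factorization $\Theta=UV^{\rm T}$ with $U,V\in\mathbb R^{n\times r}$ *regular* if
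$$V^{\rm T}V=nI,\qquad V^{\rm T}\mathbf 1=0,\qquad U^{\rm T}U\succeq\kappa^2nI,$$
and all rows of $U$ and $V$ have norm at most $\rho$. A *fresh* block is one whose data have not yet been used.

**Lemma 2** (From Average to Entry-wise Error)**.** *Suppose we are given $X$ with $\|X-\Theta\|_{\rm av}\le\epsilon=o(1)$, and $\lceil2/\delta\rceil$ fresh blocks. In polynomial time one can compute $\hat U,\hat V$ such that, with high probability, all their rows are within $C(\epsilon+\eta)$ of the rows of a regular factorization.*

*Proof.* Let $\hat Q$ contain the top $r$ right singular vectors of $X$. By Wedin's theorem, the row space of $\Theta$ has an orthonormal basis $Q$ with $\|\hat Q-Q\|_F\le C\|X-\Theta\|_F/\sigma_r(\Theta)\le C\epsilon$.

The factors $U=\Theta Q/\sqrt n$ and $V=\sqrt nQ$ are regular. Indeed, $\|U_u\|\le b$, and $\kappa\sqrt n\|V_i\|\le\|UV_i\|\le b\sqrt n$. Initialize $\hat U=X\hat Q/\sqrt n$ and $\hat V=\sqrt n\hat Q$, and project their rows onto the ball of radius $\rho$.

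For a vertex $v$, let $\theta_v$ be its true row and let $e_v$ be the distance from its current row to $\theta_v$. Initially $\|e\|_2\le C\epsilon\sqrt n$. We describe one round on a fresh block $B$, assuming $\|e\|_2=o(\sqrt n)$.

For $t=(u,i,j)$ containing $v$, let $m_{t,v}(x)$ be $\langle\hat U_u,\hat V_i-\hat V_j\rangle$ with the row of $v$ replaced by $x$. This function is affine in $x$, with a bounded gradient $z_{t,v}$. The matrix $p\sum_{t\in B,\,t\ni v}z_{t,v}z_{t,v}^{\rm T}$ equals $p\hat V^{\rm T}L_G\hat V$ for a user, and $p\deg_G(v)\hat U^{\rm T}\hat U$ for an item. Both are at least $cdI$, by regularity and $\|e\|_2=o(\sqrt n)$.

Let $M_t$ be the $2n\times2n$ adjacency matrix of the triangle on the vertices of $t$. The matrix $\bar W=p\sum_BM_t$ has entries at most $pn\le Cd/n$. By semidefinite programming, find $w\in[0,1]^S$ such that, with $W=\sum_Sw_tM_t$ and for every $v$,
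$$\sum_{t\ni v}w_tz_{t,v}z_{t,v}^{\rm T}\succeq cdI,\qquad\sum_{t\ni v}w_t\le Cd,\qquad\|W-\bar W\|_2\le C\sqrt{d\log n}.\tag{12}$$
For suitable constants, the indicator of the hidden sample is feasible with high probability. The first two conditions follow from Chernoff bounds. The third follows from matrix Bernstein, because $p\sum_BM_t^2$ has row sums $O(d)$.

Replace all rows simultaneously, taking for $v$ the minimizer of $\sum_{t\ni v}w_t\ell(Y_t,m_{t,v}(x))$ over $\|x\|\le\rho$. We have $|m_{t,v}(\theta_v)-\Theta_t|\le C(M_te)_v$. By Hoeffding's inequality, with high probability $\|\sum_{t\ni v}w_t\xi_tz_{t,v}\|\le C\sqrt{d\log n}$ for all $v$. Thus (6) and (12) show that the new errors satisfy, entry by entry,
$$e'\le C\big(We/d+\eta\mathbf 1\big).$$

Suppose $e\le a\mathbf 1+y$, where $y\ge0$ and $\|y\|_2\le\tau\sqrt n$. Then
$$We\le Cd(a+\tau)\mathbf 1+|(W-\bar W)y|.$$
Hence $e'$ has a bound of the same form, with $a'=C(a+\tau+\eta)$ and $\tau'=C\eta\tau$.

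We start from $a=0$ and $\tau=C\epsilon$, so the assumption $\|e\|_2=o(\sqrt n)$ persists for any constant number of rounds. After $k=\lceil2/\delta\rceil$ rounds, $\eta^k\sqrt n\le1$, and therefore $\|e\|_\infty\le C(\epsilon+\eta)$. ∎

**Lemma 3** (Squaring the Error)**.** *Suppose all rows of $\hat U,\hat V$ are within $\epsilon=o(1)$ of those of a regular factorization. With one fresh block, one can compute in polynomial time a matrix $X'$ such that, with high probability, $\|X'-\Theta\|_{\rm av}\le C(\epsilon^2+\eta)$.*

*Proof.* Consider the linear space $\mathcal L=\{\hat UA^{\rm T}+A'\hat V^{\rm T}:A,A'\in\mathbb R^{n\times r}\}$, of dimension at most $2nr$. It contains
$$X^\circ=\Theta-(U-\hat U)(V-\hat V)^{\rm T},$$
and $\|X^\circ-\Theta\|_\infty\le\epsilon^2$.

Let $\Pi_1$ and $\Pi_2$ be the projections onto the column spaces of $\hat U$ and $P\hat V$. By regularity, their diagonal entries are $O(1/n)$. Every $X\in\mathcal L$ satisfies $XP=\Pi_1XP+(I-\Pi_1)XP\Pi_2$. Together with (5), this gives
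$$X_t^2\le4\|XP\|_\infty^2\le\frac Cn\|XP\|_F^2\le\frac Cd\;p\sum_{t'\in B}X_{t'}^2.$$
By matrix Chernoff on the space $\mathcal LP$, with high probability the indicator $w$ of the hidden sample satisfies
$$\sum_Sw_t\le2N,\qquad\sum_Sw_tX_t^2\ge\frac p2\sum_BX_t^2\quad\text{for all }X\in\mathcal L.\tag{13}$$

Find any $w\in[0,1]^S$ satisfying (13), which is a semidefinite feasibility problem. Let $\hat X$ minimize the weighted loss over $\{X\in\mathcal L:\|X\|_\infty\le b+1\}$. Put $\Delta=\hat X-X^\circ$ and $\|\Delta\|_w^2=\sum_Sw_t\Delta_t^2$.

Apply Hoeffding's inequality to each vector of an orthonormal basis of $\{(\sqrt{w_t}X_t)_t:X\in\mathcal L\}$. This gives $\sum_Sw_t\xi_t\Delta_t\le C\sqrt{n\log n}\,\|\Delta\|_w$ with high probability. The other term in (6) is at most $C\epsilon^2\sqrt N\|\Delta\|_w$. Therefore
$$\|\Delta\|_w\le C\big(\sqrt{n\log n}+\epsilon^2\sqrt N\big).$$
By (13) and (5), $X'=\hat XP$ has the required accuracy. ∎

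### G. Proofs of Theorem 4 and Proposition 1

Suppose that $d$ grows polynomially, that $\Theta\in\mathcal M(r,b,\kappa)$, and that a preliminary estimate has $\|\cdot\|_{\rm av}$-error at most $n^{-\delta/5}$. Lemmas 2 and 3 together reduce an error $\epsilon$ to $C(\epsilon^2+\eta)$. After $k$ repetitions, the error is $O(n^{-2^k\delta/5}+\eta)$. Since $\eta\ge1/n$, this is $O(\eta)$ once $2^k\ge5/\delta$.

A final application of Lemma 2 gives $\|\hat U\hat V^{\rm T}-\Theta\|_\infty\le C\eta$. The total number of blocks depends only on $\delta$. It remains to supply the preliminary estimate from one further block.

*Theorem 4.* When $d\ge n^{1/4+\delta}$, Section V-E gives, in polynomial time, error at most $C(n^{-\delta}\log^2n)^{1/4}\le n^{-\delta/5}$. ∎

*Proposition 1.* Discretizing rank-$r$ factors gives a net of $\mathcal M(r,b)$ with $\ell^\infty$-radius $n^{-3}$ and size at most $e^{Cn\log n}$. Let $X^\circ$ be a net point nearest to $\Theta$, and let $\hat\Theta$ minimize the unweighted loss on a block $B$ over the net.

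For a net point $X$, put $\Delta=X-X^\circ$ and $\|\Delta\|_S^2=\sum_S\Delta_t^2$. By the Hoeffding and Chernoff inequalities, with high probability all net points satisfy
$$\sum_S\xi_t\Delta_t\le C\sqrt{n\log n}\,\|\Delta\|_S,\qquad\|\Delta\|_S^2\ge\frac p2\sum_B\Delta_t^2-Cn\log n.$$
For $X=\hat\Theta$, the approximation term in (6) is $O(1)$, so $\|\Delta\|_S^2\le Cn\log n$. The second inequality and (5) then give $\|\hat\Theta-\Theta\|_{\rm av}\le C\eta$, which is the first claim. If $d\ge n^\delta$, then $C\eta\le n^{-\delta/5}$, and the refinement above gives the second. ∎
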